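# When Fire Feeds Fire: Hard-Thresholding Can Destabilize Recursive Zeroth-Order Gradients on Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order hard-thresholding with a recursive (SARAH) estimator has three sources of error: random directions, recursion and thresholding. We show that it can be unstable although any two of the three together are harmless.

We study local stability on quadratics with condition number $\kappa$ and a $k^*$-sparse minimizer. Directions are Gaussian, each epoch starts from an exact gradient, the step size is $\eta\le 1/(40L)$, and the epoch length has order $\kappa/(\eta L)$. Suppose $k$ coordinates are kept and the dimension is $O(k)$. Then $O(\kappa k)$ directions per epoch suffice if thresholding is removed, or if the recursion is replaced by a memory estimator with moderate or no bias.

With all three sources present, $O(\kappa^2k)$ directions suffice, and this order is sharp. Fix any ratio $k/k^*>1$ and let $k^*$ be large. For budgets between $Ck$ and $c\kappa^2k$, with at least $C$ directions per step, we construct a quadratic on which each epoch near the solution multiplies the error by ten with probability close to one. All results hold for every smoothing radius.

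## 1 Introduction

Sparse learning asks for a solution of

$$\min_{x\in\mathbb R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)\quad\text{s.t. }\|x\|_0\le k .$$

A standard method is

$$x_{t+1}=\mathcal H_k(x_t-\eta g_t),\tag{1}$$

where $g_t$ estimates the gradient and $\mathcal H_k$ keeps the $k$ entries of largest magnitude.

Jain et al. (2014) analyzed (1) with exact gradients, and Li et al. (2016) with the SVRG estimator of Johnson & Zhang (2013). De Vazelhes et al. (2022) built $g_t$ from function values along $q$ random directions. They found that their bound contracts only when $q$ is large. Yuan et al. (2024) added variance reduction, including the recursive estimator of Nguyen et al. (2017), and remarked that its zeroth-order errors accumulate.

*Fight Fire with Fire* (Anonymous), our source paper, asks how such errors interact. Following Driggs et al. (2022), it separates memory bias from recursive bias. It argues that thresholding partly cancels recursive bias (its Remark 4), but that memory is preferable with zeroth-order gradients (its Remarks 6 and 7). These comparisons rest on upper bounds and experiments. Song et al. (2026) study mean-square stability of zeroth-order methods without thresholding. We know of no earlier lower bound that answers the following question.

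> How many more directions does the recursive estimator need in zeroth-order hard-thresholding, and which interaction is responsible?

We answer it for local stability on quadratics, with Gaussian directions, exact gradients at the start of each epoch, and the tuning (2) below. Put $d_k=\min\{d,k\log d\}$.

1. **Any two sources are harmless** (Theorem 1). The recursion is stable with exact differences. It is also stable with $O(\kappa k)$ directions per epoch when $k=d$ or $k=k^*$. Memory estimators with $1\le\theta\le5/3$ are stable with $O(\kappa d_k)$ directions for every $k\ge k^*$.
2. **All three together can fail** (Theorem 3). For any fixed ratio $k/k^*>1$ and large $k^*$ and $\kappa$, the recursion can be unstable with $c\kappa^2k$ directions per epoch, in dimension $d\le2k$.
3. **The lower bound is tight when $d=O(k)$** (Theorem 2). The recursion is always stable with $O(\kappa^2d_k)$ directions per epoch.

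In this setting the source paper's preference for memory is therefore correct, by a worst-case factor of order at least $\kappa$. The cause is support switching. Smoothing bias is absent from our example, and accumulation of errors on a fixed support is harmless.

## 2 The Three Sources of Error

### 2.1 Objective and local stability

Throughout, $d\ge3$ and every component equals

$$f(x)=\tfrac12(x-x^*)^\top A(x-x^*),\qquad vI\preceq A\preceq LI,\qquad \kappa=L/v .$$

There is thus no noise from sampling components. The support $S$ of $x^*$ has size $k^*$, with $1\le k^*\le k$. The step size $\eta$ and epoch length $m$ satisfy

$$\eta L\le 1/40,\qquad 10\le \eta vm\le100 .\tag{2}$$

This is the usual scale for $m$, at which an epoch reduces the error by a constant factor.

**Definition 1.** Let $x^r$ be the output of epoch $r$, and set

$$\Gamma_r=\limsup_{x^0\to x^*,\ \|x^0\|_0\le k}\ \frac{\mathbb E\|x^r-x^*\|^2}{\|x^0-x^*\|^2}.$$

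A method is *stable* if $\Gamma_r\le\kappa^2(14/15)^r$ for all $r$.

### 2.2 Zeroth-order differences

Draw $u_1,\dots,u_q$ independently from $\mathcal N(0,I_d)$, and let

$$\hat\nabla f(x)=\frac1{q\mu}\sum_{i=1}^q\big(f(x+\mu u_i)-f(x)\big)u_i .$$

As in the source paper's Algorithm 1, both points of a difference use the same directions. For every $\mu>0$,

$$\hat\nabla f(x)-\hat\nabla f(x')=UA(x-x'),\qquad U=\frac1q\sum_{i=1}^q u_iu_i^\top .$$

Let $\|e\|_{(s)}$ be the Euclidean norm of the $s$ largest entries of $e$ in magnitude.

**Lemma 1.** For fixed $a,\delta\in\mathbb R^d$,

$$\mathbb E\langle a,(U-I)\delta\rangle^2=\big(\|a\|^2\|\delta\|^2+\langle a,\delta\rangle^2\big)/q .\tag{3}$$

If the $U_s$ are independent copies of $U$, and each $\delta_s$ is determined before $U_s$ is drawn, then

$$\mathbb E\Big\|\sum_s(U_s-I)\delta_s\Big\|_{(2k)}^2\le\frac{28\,d_k}{q}\sum_s\mathbb E\|\delta_s\|^2 .\tag{4}$$

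### 2.3 Biased estimators

**Algorithm 1** (one epoch, from a $k$-sparse point $x_0$).

1. Set $g_0=\nabla f(x_0)$.
2. Run (1) for $m$ steps. For $t\ge1$, draw a fresh $U_t$ and use one of
$$\begin{aligned}\text{recursive:}\quad&g_t=g_{t-1}+U_tA(x_t-x_{t-1}),\\ \text{memory:}\quad&g_t=g_0+\theta^{-1}U_tA(x_t-x_0).\end{aligned}$$
3. Output $x_{t'}$, with $t'$ uniform on $\{0,\dots,m-1\}$.

These are zeroth-order SARAH-HT and the source paper's BVR-SZHT, each given an exact $g_0$. Central differences compute $g_0$ from $2d$ function values. An epoch therefore uses $O(d+qm)$ function values.

### 2.4 Hard-thresholding near the solution

Write $z_t=x_t-x^*$. Call $z$ *admissible* if it has at most $k-k^*$ nonzero entries outside $S$. Let $\mathcal H^\sharp$ keep all entries in $S$ and the $k-k^*$ largest entries outside $S$. The *locked iteration* is

$$z_{t+1}=\mathcal H^\sharp(z_t-\eta g_t),$$

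started at an admissible point. It is positively homogeneous in its starting point.

**Lemma 2.** Fix $r$, and run the true and locked iterations with the same randomness. As the $k$-sparse point $x^0$ tends to $x^*$, they agree for $r$ epochs with probability tending to one. They also have the same $\Gamma_r$.

## 3 How the Errors Interact

### 3.1 Movement creates error

Let $e_t=g_t-Az_t$. For the recursive estimator,

$$e_t=\sum_{s=1}^t(U_s-I)\delta_s,\qquad \delta_s=A(z_s-z_{s-1}).\tag{5}$$

So the error is governed by the sum of squared steps.

**Lemma 3.** For any estimator, the locked iteration satisfies

$$\|z_{t+1}\|^2\le\|z_t\|^2-2\eta\langle g_t,z_t\rangle+\eta^2\|g_t\|_{(2k)}^2,\tag{6}$$

$$\sum_{s<t}\|z_{s+1}-z_s\|^2\le5\eta\Big(f(x_0)+\eta\sum_{s<t}\|e_s\|_{(2k)}^2\Big).\tag{7}$$

**Remark 1.** The bound (7) involves the objective gap. On a fixed support, Appendix C instead bounds the error by the gradient on that support. This is better by a factor $\kappa$ along directions of low curvature. The next lemma shows how thresholding destroys this advantage.

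### 3.2 Thresholding turns slow drift into fast movement

**Lemma 4.** Let $0<\alpha\le1/2$ and $\tau>0$. Let $D>D_0\ge1$ and $t_0\ge1/\alpha$ be integers, and put $t_1=2t_0$. Suppose that, in $\mathbb R^D$,

$$a_{t+1}=\mathcal H_{D-D_0}\big((1-\alpha)a_t+\alpha(T_t+\nu_t)\big),\qquad 0\le t<t_1 .$$

Call coordinate $j$ *regular* if each of

$$\max_{t<t_1}|\nu_{t,j}|,\qquad \Big(\frac1\alpha\sum_{t<t_1}(T_{t+1,j}-T_{t,j})^2\Big)^{1/2},\qquad (1-\alpha)^{t_0}|a_{0,j}|\tag{8}$$

is at most $\tau/20$. Assume:

- **(i)** For each $t\in[t_0,t_1]$, at least $D-D_0$ regular coordinates have $|T_{t,j}|\ge2\tau$.
- **(ii)** For at least $3D_0$ regular coordinates, $T_{t_0,j}$ and $T_{t_1,j}$ have opposite signs and magnitudes at least $2\tau$.

Then $\sum_{t<t_1}\|a_{t+1}-a_t\|^2\ge D_0\alpha\tau^2/7$.

**Remark 2.** The conclusion does not weaken as the target $T_t$ moves more slowly. A thresholded coordinate cannot follow its target smoothly through zero. It waits until the target is large and then catches up quickly.

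### 3.3 The resulting loop

Informally, error in directions of low curvature decays slowly and moves the targets of the coordinates outside $S$. Thresholding converts this drift into fast steps. The random directions spread the error from those steps over all coordinates. The recursion retains that error, which displaces the low-curvature coordinates again. Appendix D proves that this loop can have gain greater than one.

## 4 Stability and Instability

All three theorems concern Algorithm 1 on the quadratics of Section 2.1, under (2).

### 4.1 Sufficient numbers of directions

**Theorem 1 (two sources).** Each of the following is stable.

- **(a)** The recursive method with exact differences ($U_t=I$), for any $k\ge k^*$.
- **(b)** The recursive method with $k\in\{k^*,d\}$ and $q\ge8\eta Lk$.
- **(c)** The memory method with $1\le\theta\le5/3$, any $k\ge k^*$, and $q\ge2240\,\eta Ld_k$.

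**Theorem 2 (three sources).** For any $k\ge k^*$, the recursive method is stable if $q\ge280(\eta L)^2m\,d_k$.

### 4.2 A matching lower bound

**Theorem 3.** For every $\rho>1$ and $p\in(0,1/2]$ there are $c,C>0$ with the following property. Let $L,v,\eta,m$ satisfy (2), let $k^*\ge C$ and $k=\lceil\rho k^*\rceil$, and let

$$C\max\{1,k/m\}\le q\le c\,(\eta L)^2m\,k .\tag{9}$$

Then there are a quadratic as in Section 2.1, in dimension $d\le2k$, and an admissible $z\ne0$, such that the recursive method started at $x^0=x^*+\lambda z$ satisfies

$$\liminf_{\lambda\downarrow0}\ \Pr\Big(\|x^i-x^*\|\ge10\|x^{i-1}-x^*\|\ \text{ for }i=1,\dots,r\Big)\ge(1-p)^r$$

for every $r$. In particular, $\Gamma_r\ge50^r$. The same holds if each epoch outputs its last iterate.

**Remark 3.** By (2), $\eta Lm$ has order $\kappa$. The sufficient budget $qm$ in Theorem 2 therefore has order $\kappa^2d_k$. Whenever the range (9) contains an integer, its largest budget has order $\kappa^2k$. The two match for $d=O(k)$, and neither depends on the step size.

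**Remark 4.** Raising $k$ above $k^*$ is the usual remedy for the expansivity of thresholding. Here it can hurt. Passing from $k=k^*$ to $k=\lceil1.01k^*\rceil$ raises the worst-case budget from $O(\kappa k)$ to order $\kappa^2k$.

## 5 One Instance, Four Algorithms

Take $\eta=1/(40L)$, $m=\lceil400\kappa\rceil$, $k=2k^*$ and $q=112k$, with $\kappa$ and $k^*$ sufficiently large. Theorems 1 and 3 then give the following on a single quadratic.

| Differences | Estimator | Thresholding | Behavior near $x^*$ |
|---|---|---|---|
| exact | recursive | yes | stable |
| $q$ directions | recursive | no | stable |
| $q$ directions | memory, $1\le\theta\le5/3$ | yes | stable |
| $q$ directions | recursive | yes | $\Gamma_r\ge50^r$ |

The third row includes the unbiased case $\theta=1$. The advantage of memory here needs no cancellation of biases.

## 6 Conclusion

On quadratics with $d=O(k)$ and a fixed ratio $k/k^*>1$, guaranteeing local stability of the recursive version of Algorithm 1 under (2) takes order $\kappa^2k$ directions per epoch. Removing any one source of error lowers this to $O(\kappa k)$.

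The constants in the lower bound are very large, so the result is asymptotic, and we report no experiments. It does not cover ratios $k/k^*$ that grow with $\kappa$, as they do in global convergence theorems. Noisy initial gradients and epochs much longer than (2) also remain open.

## References

Anonymous. Fight fire with fire: Multi-biased interactions in hard-thresholding. Manuscript under review.

W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan, B. Gu. Zeroth-order hard-thresholding: Gradient error vs. expansivity. *NeurIPS*, 2022.

D. Driggs, J. Liang, C.-B. Schönlieb. On biased stochastic gradient estimation. *JMLR*, 2022.

L. Dümbgen, S. van de Geer, M. Veraar, J. Wellner. Nemirovski's inequalities revisited. *Amer. Math. Monthly*, 2010.

C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

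P. Jain, A. Tewari, P. Kar. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.

X. Li, R. Arora, H. Liu, J. Haupt, T. Zhao. Nonconvex sparse learning via stochastic optimization with progressive variance reduction. arXiv:1605.02711, 2016.

L. M. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

M. Song, L. Zhang, B. Li, N. He, M. Muehlebach, S. Oh. Zeroth-order optimization at the edge of stability. arXiv:2604.14669, 2026.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

X. Yuan, W. de Vazelhes, B. Gu, H. Xiong. New insight of variance reduce in zero-order hard-thresholding: Mitigating gradient error and expansivity contradictions. *ICLR*, 2024.

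## A Notation and Standard Tools

Ties in thresholding are broken by coordinate index. We write $X_t=z_t^\top Az_t=2f(x_t)$. Besides Doob's $L^2$ maximal inequality, we use three published facts.

- **(F1)** A square-integrable real martingale with $Z_0=0$ satisfies $\mathbb E|Z_t|\le3\,\mathbb E\big(\sum_{s\le t}\mathbb E[(Z_s-Z_{s-1})^2\mid\mathcal F_{s-1}]\big)^{1/2}$ (Lenglart, 1977).
- **(F2)** For $D$ i.i.d. samples and a class of sets of VC dimension $V$, the expected largest deviation of empirical frequency from probability is $O(\sqrt{V/D})$ (Vershynin, 2018, Ch. 8).
- **(F3)** A $D\times b$ standard Gaussian matrix has expected operator norm at most $\sqrt D+\sqrt b$ (Vershynin, 2018, Ch. 7).

## B Proofs of the Lemmas

### B.1 Proof of Lemma 1

Identity (3) is the Gaussian fourth-moment formula. Summing it over a basis gives $\mathbb E\|(U-I)\delta\|^2=(d+1)\|\delta\|^2/q$. Martingale orthogonality then gives (4) with $d$ in place of $d_k$.

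For the other bound, split each $u_i$ along $\delta$ and its orthogonal complement. Adding and subtracting an independent Gaussian along $\delta$ gives

$$(U-I)\delta=\frac{\chi}{q}\|\delta\|\psi+\phi\,\delta,\qquad \phi=\frac{\chi^2}q-1-\frac\chi q\Big\langle\psi,\frac\delta{\|\delta\|}\Big\rangle .\tag{10}$$

Here $\chi^2\sim\chi^2_q$ and $\psi\sim\mathcal N(0,I_d)$ are independent. Thus $\mathbb E\phi=0$ and $\mathbb E\phi^2=3/q$.

As in Nemirovski's inequality (Dümbgen et al., 2010), let $\Phi=\|\cdot\|_b^2$ with $b=2\log d$. Its gradient is Lipschitz. By Hölder's inequality, its Laplacian is at most $2(b-1)d^{2/b}\le4e\log d$. Hence

$$\mathbb E\Phi(x+\sigma\psi)\le\Phi(x)+2e\sigma^2\log d .$$

Put $V=\sum_s\mathbb E\|\delta_s\|^2/q$. Since $\|\cdot\|_{(2k)}^2\le2k\Phi$, the sum of the Gaussian terms in (10) has expected squared $(2k)$-norm at most $4ekV\log d$. The remaining terms form a martingale with second moment $3V$. The total is at most $(8ek\log d+6)V\le28kV\log d$. ∎

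### B.2 Proof of Lemma 2

We have $\mathcal H_k(x^*+z)-x^*=\mathcal H^\sharp(z)$ whenever $\|z\|_\infty<b:=\frac12\min_{j\in S}|x_j^*|$. For all $z$, we have $\|\mathcal H^\sharp(z)\|\le\|z\|$. Also $\|\mathcal H_k(x^*+z)-x^*\|\le2\|z\|$, because $\mathcal H_k$ returns a nearest $k$-sparse point.

So during $r$ epochs, all errors in both iterations, before and after thresholding, are at most $Z\|x^0-x^*\|$. Here $Z$ is a polynomial in the norms of the matrices $U_t$. It does not depend on $x^0$, and $\mathbb EZ^2<\infty$. The iterations agree when $Z\|x^0-x^*\|<b$. Dominated convergence gives both claims. ∎

### B.3 Proof of Lemma 3

Let $F$ be the union of the supports of $z_t$ and $z_{t+1}$, so $|F|\le2k$. Then $\|z_{t+1}\|\le\|z_t-\eta(g_t)_F\|$, which gives (6).

Put $\Delta=z_{t+1}-z_t$. Since $z_{t+1}$ is a nearest admissible point to $z_t-\eta g_t$, and $z_t$ is admissible, $\langle g_t,\Delta\rangle\le-\|\Delta\|^2/(2\eta)$. Also $|\langle e_t,\Delta\rangle|\le\eta\|e_t\|_{(2k)}^2+\|\Delta\|^2/(4\eta)$. Smoothness and $\eta L\le1/40$ give

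$$f(x_{t+1})\le f(x_t)-\frac{\|\Delta\|^2}{5\eta}+\eta\|e_t\|_{(2k)}^2 .$$

Summing and using $f\ge0$ proves (7). ∎

### B.4 Proof of Lemma 4

We drop the index of a regular coordinate. By Cauchy–Schwarz,

$$|T_t-T_s|\le\frac\tau{20}\sqrt{\alpha|t-s|}.\tag{11}$$

**Signs.** We claim that $T_t\ge2\tau$ and $t\in[t_0,t_1]$ imply $a_t\ge0$. Suppose $a_t<0$. Let $s<t$ be the last time with $a_s\ge0$, or $s=0$ if there is none. The coordinate was kept at times $s+1,\dots,t$, so

$$a_t=(1-\alpha)^{t-s}a_s+\big(1-(1-\alpha)^{t-s}\big)\bar T .$$

Here $\bar T$ averages $T_{t-i}+\nu_{t-i}$ over $1\le i\le t-s$, with weights proportional to $(1-\alpha)^{i-1}$. The weighted mean of $i$ is at most $1/\alpha$. By (11) and Jensen's inequality, $\bar T\ge1.9\tau$.

If $a_s\ge0$, this gives $a_t>0$. Otherwise $s=0$ and $(1-\alpha)^t\le1/2$, so $a_t\ge-\tau/20+0.95\tau>0$. Both cases are contradictions. The claim with signs reversed follows by symmetry.

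**A gap around zero.** Let $t\in[t_0,t_1)$. By the claim and (i), at least $D-D_0$ entries have magnitude at least $\alpha\tau$ before thresholding. Hence every entry kept in $a_{t+1}$ has magnitude at least $\alpha\tau$.

**Fast movement.** Flip signs so that each coordinate in (ii) has $T_{t_0}\le-2\tau$ and $T_{t_1}\ge2\tau$. Then $a_{t_0}\le0$.

Suppose such a coordinate exceeds $\tau/2$ during $[t_0,t_1]$, first at time $t_2$. Let $s\in[t_0,t_2)$ be the last time with $a_s\le0$. The gap gives $a_{s+1}\ge\alpha\tau$, so $T_s+\nu_s\ge\tau$. By (11), $T_t+\nu_t\ge0.8\tau$ for $s\le t<t_2$ with $t-s\le4/\alpha$. At those times the coordinate is kept, and

$$a_{t+1}-a_t=\alpha(T_t+\nu_t-a_t)\ge0.3\alpha\tau .$$

Starting from $a_{s+1}\ge\alpha\tau$, these steps pass $\tau/2$ within that time range. So the bound holds for all steps from $s$ to $t_2$. They sum to at least $\tau/2$, and their squares therefore sum to at least $0.15\alpha\tau^2$. If $D_0$ coordinates behave this way, we are done.

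Otherwise, at least $2D_0$ coordinates from (ii) stay at or below $\tau/2$ throughout $[t_0,t_1]$. At each of the last $\lceil1/\alpha\rceil$ steps, at least $D_0$ of them are kept. By (11) they have $T_t+\nu_t\ge1.5\tau$, so each kept one moves by at least $\alpha\tau$. The squares sum to at least $D_0\alpha\tau^2$. ∎

## C Proofs of the Upper Bounds

By Lemma 2, it suffices to prove a contraction over one epoch of the locked iteration. Part (b) adapts the argument of Nguyen et al. (2017), and part (c) that of Johnson & Zhang (2013). Theorem 2 uses the error-absorption argument of Fang et al. (2018).

**Proof of Theorem 1(a).** Here $g_t=Az_t$, so $\|z_t\|\le(1-\eta v)^t\|z_0\|$. Therefore $\mathbb E\|z_{t'}\|^2\le\|z_0\|^2/(\eta vm)\le\|z_0\|^2/10$. ∎

**Proof of Theorem 1(b).** Now $\mathcal H^\sharp$ is a fixed orthogonal projection $P$ of rank $k$. With $b_t=Pg_t$, we have $\delta_{t+1}=-\eta Ab_t$ and

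$$b_{t+1}=(I-\eta PA)b_t+P(U_{t+1}-I)\delta_{t+1}.$$

The first term has squared norm at most $\|b_t\|^2-\eta b_t^\top Ab_t$. The second has conditional mean zero. By (3), its conditional second moment is at most $(k+1)\|\delta_{t+1}\|^2/q\le\frac14\eta b_t^\top Ab_t$. Telescoping gives $\eta\sum_t\mathbb Eb_t^\top Ab_t\le\frac43\|b_0\|^2$. Consequently,

$$\mathbb E\|Pe_t\|^2\le\tfrac13\|b_0\|^2,\qquad \mathbb E\|b_{t'}\|^2\le\tfrac2{15}\|b_0\|^2 .$$

Since $PAz_t=b_t-Pe_t$, we get $\mathbb E\|PAz_{t'}\|^2\le\frac{14}{15}\|PAz_0\|^2$. Finally, $v\|z\|\le\|PAz\|\le L\|z\|$ on the range of $P$. ∎

**Proof of Theorem 1(c).** Let $\lambda=1/\theta\in[3/5,1]$. Conditionally on the past, $g_t$ has mean $\lambda Az_t+(1-\lambda)Az_0$. Thus

$$2\mathbb E\langle g_t,z_t\rangle\ge(3\lambda-1)X_t-(1-\lambda)X_0\ge0.8X_t-0.4X_0 .$$

By (4),

$$\eta\,\mathbb E\|g_t\|_{(2k)}^2\le\eta L(2+112d_k/q)(X_t+X_0)\le0.1(X_t+X_0).$$

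Summing (6) gives

$$0.7\eta\sum_{t<m}\mathbb EX_t\le\|z_0\|^2+0.5\eta mX_0\le0.6\eta mX_0 .$$

Hence $\mathbb EX_{t'}\le\frac67X_0$. ∎

**Proof of Theorem 2.** Let $E=\eta\sum_{t<m}\mathbb E\|e_t\|_{(2k)}^2$. By (4), (5) and (7),

$$E\le\frac{140\,d_k(\eta L)^2m}{q}\big(f(x_0)+E\big)\le\tfrac12\big(f(x_0)+E\big).$$

So $E\le X_0/2$. Since $2|\langle e_t,z_t\rangle|\le X_t+\|e_t\|_{(2k)}^2/v$, inequality (6) gives

$$\|z_{t+1}\|^2\le\|z_t\|^2-0.95\eta X_t+\frac{2\eta}v\|e_t\|_{(2k)}^2 .$$

Therefore $0.95\eta\sum_{t<m}\mathbb EX_t\le2X_0/v$, and $\mathbb EX_{t'}\le X_0/4$. ∎

## D Proof of Theorem 3

### D.1 Construction

Fix the constants

$$W_*=4\cdot10^4,\qquad R=2+3\sqrt{W_*}=602,\qquad \gamma=\frac1{80000R^2},\qquad \tau=\frac\gamma{1000},$$

$$\zeta=10^{-7},\qquad \varepsilon^2=\frac\zeta{30},\qquad \Lambda=\frac{40W_*}{\varepsilon^2\gamma\tau^2},\qquad K=\max\{200,12/p\}.$$

Set

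$$N=k-k^*,\qquad D_0=\lceil2\gamma N\rceil,\qquad D=N+D_0,\qquad d=k^*+D,\qquad \ell=\lfloor c_0\min\{k^*,N\}\rfloor .$$

For large $C$, we have $\gamma\le D_0/D\le3\gamma$ and $d\le2k$.

For a small enough absolute constant $c_0\le1/2$, there are $G_1,\dots,G_D\in\mathbb R^{2\ell}$ with two properties.

- **(P1)** $\frac1D\sum_j\langle G_j,y\rangle^2\le4\|y\|^2$ for all $y$.
- **(P2)** For every set of the form $\{g:|\langle g,y\rangle|<2\tau\}$ or $\{g:\langle g,y\rangle\langle g,y'\rangle<0\}$, the fraction of the $G_j$ in it is within $\gamma/5$ of its standard Gaussian measure.

Indeed, these sets are Boolean combinations of two half-spaces, so they form a class of VC dimension $O(\ell)$. By (F2), (F3) and Markov's inequality, independent Gaussian vectors have both properties with positive probability. Note that $(d+1)/\ell$ is bounded in terms of $\rho$.

Define a slow rate, a fast rate and a coupling by

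$$h=K/m,\qquad \alpha=\sqrt{\Lambda qh/\ell},\qquad \beta=\varepsilon\sqrt{h/\alpha}.$$

For small $c$, the upper bound in (9) gives $2\alpha\le\eta L$. The lower bound gives $(\alpha/h)^2\ge\Lambda C/K$. So $\ell$, $q$ and $\alpha/h$ tend to infinity with $C$, while $h$ and $\beta$ tend to zero. Below, $o(1)$ refers to this limit, and implicit constants depend only on $\rho$ and $p$.

Write $z=(y,w)$. The block $y=(y^1,y^2)\in\mathbb R^\ell\times\mathbb R^\ell$ occupies $2\ell$ coordinates of $S$, and $w$ holds all other coordinates. Let $G$ have the rows $G_j^\top/\sqrt D$ at the $D$ coordinates outside $S$, and zero rows at the remaining coordinates of $w$. Then $\|G\|\le2$. With $J=\operatorname{diag}(I_\ell,2I_\ell)$ and any $x^*$ with support $S$, define

$$\eta f(x^*+z)=\frac h2\,y^\top Jy+\frac\alpha2\|w-\beta Gy\|^2 .\tag{12}$$

The Hessian of (12) is at most $(2h+\alpha+4\alpha\beta^2)I\preceq2\alpha I$. It is at least $\frac h2I$, because $\|w\|^2\le2\|w-\beta Gy\|^2+8\beta^2\|y\|^2$. Since $h/2\ge100/m\ge\eta v$, we have $vI\preceq A\preceq LI$.

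From now on, rescale $f$ so that $\eta=1$. The locked iteration becomes

$$y_{t+1}=(I-hJ)y_t+\alpha\beta G^\top(w_t-\beta Gy_t)-e_t^y,\tag{13}$$

$$w_{t+1}=\mathcal H^\sharp\big((1-\alpha)w_t+\alpha\beta Gy_t-e_t^w\big).\tag{14}$$

Let $\mathcal C$ be the cone of admissible vectors with

$$y^1\ne0,\qquad \tfrac14\le\|y^2\|/\|y^1\|\le4,\qquad \|w\|\le10\beta\|y\| .$$

It is nonempty, as one sees by taking $w=0$.

**Lemma 5.** If $C$ is large and $z_0\in\mathcal C$, then with probability at least $1-p$ the output of the epoch lies in $\mathcal C$ and has norm at least $10\|z_0\|$.

Applying Lemma 5 to successive epochs, and then Lemma 2, proves Theorem 3. To prove Lemma 5, normalize $\|y_0\|=1$. All estimates below are uniform over such $z_0$.

### D.2 A good event

Measure the accumulated variance by

$$W_t=\frac{\ell}{qh^2}\sum_{s=1}^t\|\delta_s\|^2,\qquad\text{so that}\qquad \mathbb E\|e_t\|^2=\frac{(d+1)h^2}{\ell}\,\mathbb EW_t .$$

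We have $f(x_0)\le h(1+72\varepsilon^2)\le2h$ and $\|\delta_s\|\le2\alpha\|z_s-z_{s-1}\|$. So (7) gives

$$\mathbb EW_t\le40\Lambda+20\Lambda\frac{d+1}\ell\,h\sum_{s<t}\mathbb EW_s .$$

Since $hm=K$, Gronwall's inequality yields $\mathbb EW_m=O(1)$.

The direct effect of the error on $y_t$ is

$$M_t=-\sum_{s<t}(I-hJ)^{t-1-s}e_s^y .$$

For $i=1,2$, put $c_i(j)=(1-(1-ih)^j)/i$. Then block $i$ of $M_t$ is

$$M_t^i=-\frac1h\sum_{s=1}^{t-1}c_i(t-s)\,(e_s^i-e_{s-1}^i).$$

We compare its squared norm with

$$Y_t^i=\sum_{s=1}^{t-1}c_i(t-s)^2(W_s-W_{s-1}).$$

Both $Y_t^i$ are nondecreasing in $t$. Since $c_1/2\le c_2\le c_1\le1$,

$$Y_t^1/4\le Y_t^2\le Y_t^1\le W_t .\tag{15}$$

Let $\Pi$ project onto the plane spanned by $(y_0^1,0)$ and $(0,y_0^2)$. We claim that, for some $B=O(1)$, the following hold together with probability at least $1-p/2$.

- **(E1)** $W_m\le B$ and $\sum_j\max_{t\le m}e_{t,j}^2\le Bh^2$.
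- **(E2)** $\|\Pi M_t\|\le\zeta$ for all $t\le m$.
- **(E3)** $\big|\|M_t^i\|-\sqrt{Y_t^i}\big|\le\zeta$ for all $t\le m$ and $i=1,2$.

For (E1), apply Doob's inequality to each coordinate, and then Markov's inequality. Choose $B$ so that (E1) fails with probability at most $p/4$.

For (E2), note that $\Pi$ commutes with $J$, so $\|\Pi M_t\|\le\max_s\|\Pi e_s^y\|/h$. By (3) and Doob's inequality, the right side has second moment at most $12\,\mathbb EW_m/\ell=o(1)$.

For (E3), fix $t$ and $i$. Let $Z_s$ be the partial sums of the martingale sum defining $M_t^i$. Let $V_s$ be the $s$-th term of $Y_t^i$. Then

$$\|M_t^i\|^2-Y_t^i=\sum_s2\langle Z_{s-1},Z_s-Z_{s-1}\rangle+\sum_s\big(\|Z_s-Z_{s-1}\|^2-V_s\big).$$

By (3), the $s$-th term of the first sum has conditional variance at most $8\|Z_{s-1}\|^2V_s/\ell$. Doob's inequality gives $\mathbb E\max_s\|Z_s\|^2\le8\,\mathbb EY_t^i$. By (F1) and Cauchy–Schwarz, the first sum has $L^1$ norm at most $24\,\mathbb EY_t^i/\sqrt\ell=o(1)$.

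When $V_s>0$, (10) shows that $\|Z_s-Z_{s-1}\|/\sqrt{V_s}$ is within $|\phi|\sqrt{q/\ell}$ of $(\chi/\sqrt q)(\|\psi^i\|/\sqrt\ell)$. It is therefore within $O(q^{-1/2}+\ell^{-1/2})$ of $1$ in conditional $L^2$. So the second sum also has $L^1$ norm $o(1)$.

Hence, at any fixed time, the inequality in (E3) holds with $\zeta/2$ in place of $\zeta$, with probability $1-o(1)$. On (E1), one step changes $\|M_t^i\|$ by at most $2h\sqrt B$. It changes $\sqrt{Y_t^i}$ by at most $h\sqrt B$, because $0\le c_i(j+1)-c_i(j)\le h$. A union bound over a grid of $O(K\sqrt B/\zeta)=O(1)$ times gives (E3), and the claim follows.

The rest of the argument is deterministic on this event.

### D.3 The coupling is small

Let $\hat y_t=\max_{s\le t}\|y_s\|\ge1$. By (E1), $\|e_t\|\le\alpha\beta$ once $\alpha/h\ge B/\varepsilon^2$. Then (14) gives

$$\|w_t\|\le\beta(11+2\hat y_t),\qquad \|w_t-\beta Gy_t\|\le15\beta\hat y_t .\tag{16}$$

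The coupling term in (13) thus has norm at most $30\alpha\beta^2\hat y_t=\zeta h\hat y_t$. With $\bar y_t=(I-hJ)^ty_0$, we obtain

$$\|y_t-\bar y_t-M_t\|\le\zeta\hat y_t .\tag{17}$$

By (E3) and (15), $\hat y_t\le1+2\sqrt{Y_t^1}+2\zeta+\zeta\hat y_t$. Therefore

$$\hat y_t\le2+3\sqrt{Y_t^1}.\tag{18}$$

### D.4 The accumulated variance must be large

Let $t_0=\lceil1/h\rceil$ and $t_1=2t_0$. We show that $W_{t_1}>W_*$. Suppose not. Then $\hat y_{t_1}\le R$, and (E2) and (17) give

$$\|\Pi y_t-\bar y_t\|\le\zeta(1+R)\qquad(t\le t_1).$$

**The vector $y_t$ turns.** Put $\lambda_i=(1-ih)^{t_0}=\exp(-i)+o(1)$. The cone condition gives $\|y_0^1\|\|y_0^2\|\ge4/17$. So $\bar y_{t_0}$ and $\bar y_{t_1}$ span a parallelogram of area

$$\|y_0^1\|\|y_0^2\|\,\lambda_1\lambda_2(\lambda_1-\lambda_2)\ge1/500 .$$

Also $1/60\le\|\bar y_t\|\le1$ for $t\le t_1$. Orthogonal projection increases neither lengths nor areas. Hence $\|y_t\|\ge1/100$ for $t\le t_1$, and $y_{t_0},y_{t_1}$ span area at least $1/1000$. The angle between them is at least $1/(1000R^2)\ge20\pi\gamma$.

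**Lemma 4 applies.** For the $D$ coordinates outside $S$, put

$$a_{t,j}=\frac{\sqrt D}\beta w_{t,j},\qquad T_{t,j}=\langle G_j,y_t\rangle,\qquad \nu_{t,j}=-\frac{\sqrt D}{\alpha\beta}e_{t,j}.$$

Then (14) is the recursion of Lemma 4. By (13), $\|y_{t+1}-y_t\|\le h(3R+\sqrt B)$ for $t<t_1$. So (P1) gives

$$\frac1{\alpha D}\sum_{t<t_1}\|T_{t+1}-T_t\|^2=O(h/\alpha).\tag{19}$$

Averaged over $j$, the squares of the three quantities in (8) are at most $Bh/(\varepsilon^2\alpha)$, $O(h/\alpha)$ and $100\exp(-2\alpha/h)$. All three are $o(1)$. Thus at most $\gamma D/5$ coordinates are irregular.

Since $\|y_t\|\ge1/100$, the set $\{g:|\langle g,y_t\rangle|<2\tau\}$ has Gaussian measure at most $200\tau=\gamma/5$. By (P2), at most $2\gamma D/5$ coordinates have $|T_{t,j}|<2\tau$ at any given time. As $3\gamma D/5\le D_0$, condition (i) holds.

For a standard Gaussian vector, the probability that its inner products with two vectors have opposite signs is their angle divided by $\pi$. By (P2), the number of coordinates that qualify for (ii) is at least

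$$\big(20\gamma-\tfrac\gamma5-\tfrac{4\gamma}5-\tfrac\gamma5\big)D\ge3D_0 .$$

Lemma 4 therefore gives $\sum_{t<t_1}\|a_{t+1}-a_t\|^2\ge\gamma D\alpha\tau^2/7$.

**The contradiction.** Outside $S$, the vector $\delta_{t+1}$ equals

$$\frac{\alpha\beta}{\sqrt D}\big[(a_{t+1}-a_t)-(T_{t+1}-T_t)\big].$$

Using $\|a-b\|^2\ge\frac12\|a\|^2-\|b\|^2$ and (19),

$$\sum_{s=1}^{t_1}\|\delta_s\|^2\ge\alpha^3\beta^2\Big(\frac{\gamma\tau^2}{14}-o(1)\Big)\ge\frac{\alpha^2\varepsilon^2h\gamma\tau^2}{20}.$$

Hence $W_{t_1}\ge\Lambda\varepsilon^2\gamma\tau^2/20=2W_*$, a contradiction.

### D.5 Return to the cone

Let $3t_0\le t\le m$, and put $\sigma=\sqrt{Y_t^1}$. Since $c_1(t_0)\ge1/2$, we have $\sigma\ge\frac12\sqrt{W_{t_1}}\ge100$. By (E3), (17) and (18),

$$\Big|\|y_t^i\|-\sqrt{Y_t^i}\Big|\le1+\zeta+\zeta(2+3\sigma)\le\sigma/10 .$$

With (15), this gives

$$0.9\sigma\le\|y_t^1\|\le1.1\sigma,\qquad 0.4\sigma\le\|y_t^2\|\le1.1\sigma .$$

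By (16) and (18), $\|w_t\|\le\beta(15+6\sigma)\le10\beta\|y_t\|$. Thus $z_t\in\mathcal C$. Moreover $\|z_t\|\ge90$, while $\|z_0\|\le1+10\beta\le2$.

This covers the last iterate $t=m$. A uniform output index is below $3t_0$ with probability at most $6/K\le p/2$. The good event fails with probability at most $p/2$. This proves Lemma 5, and hence Theorem 3. ∎
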